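# The Exact Rate of Retention Polarization in Group-Blind Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When departed users do not return, unequal retention gradually removes whole groups from a recommender system. We determine how far a platform that never sees group membership can prevent this. We consider a fixed number of groups, with finitely many items and responses. User dynamics may be nonlinear and non-Markovian, provided that response probabilities are positive and the past changes the probability of any future behavior by at most a bounded factor.

For each group $g$ and overall retention rate $\lambda$, we give a formula for a polarization exponent $\Gamma_g(\lambda)$. A platform that retains users at rate $\lambda$ must let the share of group $g$ decay at least at this exponent, even if it knows the dynamics. Conversely, at every attainable $\lambda<1$, one algorithm attains the exponents of all groups simultaneously, up to factors $U^{o(1)}$ in a cohort of $U$ users. It uses no labels or restarts, and it knows neither the dynamics nor the number of groups. Under exponential forgetting and a nondegeneracy condition, a second algorithm equalizes multi-round retention after $O(\log\log U)$ rounds.

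## KEYWORDS

recommender system, retention fairness, polarization, fairness without demographics

## 1 INTRODUCTION

Small differences in retention compound. If one group stays with probability 0.97 per round and another with probability 0.90, the second soon becomes a negligible part of the audience. Retraining on the remaining users can reinforce this effect [2, 3].

ReFair [1] treats this as a control problem. Groups have different unknown dynamics, departure is absorbing, and one policy serves a population that cannot be restarted. The policy is constrained to equalize retention across groups, and sublinear regret and constraint violation are derived for linear dynamics. That analysis presupposes that a fair policy exists, and evaluating its constraint requires group membership.

This leaves two basic questions. When can a shared policy prevent polarization at all, and at what cost in retention? Can the best such policy be learned when nobody's group is known?

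One might expect labels to be unnecessary, since a long history usually reveals its owner's group. However, long-term survivors are exponentially rare, and misclassified members of a well-retained group can outnumber all survivors of another. In Section 5, a platform with labels keeps two groups at retention 0.90, while a platform without labels cannot exceed 0.54. A change in one parameter makes depolarization impossible without labels.

Our contributions, under the bounded-influence assumption of Section 2, are the following.

- We determine the exact trade-off between overall retention and the exponential decay of each group's share. In particular, each group has an index $I_g$, and a nonempty set of groups can be kept at rate $\lambda<1$ exactly when $\lambda$ lies between a common floor and their smallest index.
- We give one algorithm that attains this trade-off for all groups at once, from a single unlabeled cohort. At the exponential scale, ignorance of the dynamics and of the group structure costs nothing.
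- Under exponential forgetting and nondegeneracy, we equalize realized retention over windows of constant length, with total gap $o(1)$ after a short exploration phase.

## 2 PRELIMINARY

**Users.** There are $K\ge2$ groups. Each of $U$ users independently belongs to group $g$ with probability $w_g>0$. The item set $\mathcal A$ and response set $\mathcal Y$ are finite.

In each round, every active user receives an item $a$. A user of group $g$ with history $h\in(\mathcal A\times\mathcal Y)^t$ stays and gives response $y$ with probability $P_g(y\mid h,a)$. With the remaining probability the user leaves forever. Users act independently given their groups, histories and items. Let $N_g(t)$ count the active users of group $g$ after $t$ rounds, and let $N(t)=\sum_gN_g(t)$.

For a word $\omega=(a_1,y_1,\dots,a_n,y_n)$ of length $|\omega|=n$, put
$$L_g(\omega\mid h)=\prod_{i=1}^nP_g(y_i\mid h\omega_{<i},a_i).$$
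We omit $h$ when it is empty.

**Assumption 1** (Bounded influence of the past). All $P_g(y\mid h,a)$ are positive, and there is a constant $\kappa$ such that $L_g(\omega\mid h)\le\kappa L_g(\omega\mid h')$ for all $g,\omega,h,h'$.

It follows that $P_g\ge e^{-B}$ for some constant $B$. The assumption covers:

- finite MDPs and finite hidden-state models with positive transition and response probabilities, since only the first transition depends on the starting state;
- recurrent user models whose state update is a uniform contraction on a bounded set and whose log-probabilities are Lipschitz in the state, since the differences of log-probabilities form a geometric series.

**Blind algorithms.** A *blind algorithm* chooses items using the observed data of all users and its own randomness, but never a label. It may know $w$ and all $P_g$.

A *blind policy* $\pi$ is such a rule for one user. Let $\pi(\omega)$ be the probability that it recommends the items of $\omega$ when fed the responses of $\omega$. Every $n$-round policy is a mixture of deterministic ones. If $\pi$ is started after history $h$, the user survives $n$ further rounds with probability
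$$S_g^\pi(n\mid h)=\sum_{|\omega|=n}\pi(\omega)L_g(\omega\mid h).$$

**Geometric mixtures.** For a positive vector $x$ and $p\in\mathbb R^K$ with $\sum_jp_j=1$, write $x^p=\prod_jx_j^{p_j}$. Entries of $p$ may be negative. Define
$$Z_n^+(p)=\max_\pi\sum_{|\omega|=n}\pi(\omega)L(\omega)^p,\qquad Z_n^-(p)=\min_\pi\sum_{|\omega|=n}\pi(\omega)L(\omega)^p .$$
Splitting words after $n$ rounds shows that $Z^\pm_{n+k}$ is within a factor $\kappa^{\|p\|_1}$ of $Z_n^\pm Z_k^\pm$. By Fekete's lemma, the limits $\rho^\pm(p)=\lim_n Z_n^\pm(p)^{1/n}$ exist, and
$$\kappa^{-\|p\|_1}\rho^\pm(p)^n\le Z_n^\pm(p)\le\kappa^{\|p\|_1}\rho^\pm(p)^n. \tag{1}$$
For finite MDPs, $\rho^\pm(p)$ are the largest and smallest Perron roots of the kernel $\prod_jP_j^{p_j}$ over deterministic stationary policies [16].

Throughout, the environment is fixed, and constants may depend on it.

## 3 BLINDKEEP: AN APPROACH WITH MATCHING GUARANTEES

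We first identify the building blocks of an optimal policy in a known environment. We then show how to use them without identifying any group. Proofs are in Section 8.

### 3.1 Policy Design with a Known Environment

Let $\Delta$ be the probability simplex, with vertices $e_g$, and let
$$\mathcal P_g=\Big\{p:\ \sum_jp_j=1,\quad p_j\le0\text{ for all }j\ne g\Big\}.$$

**Definition 3.1.** The *floor*, the *ceiling*, and the *index* of group $g$ are
$$\lambda_{\min}=\sup_{p\in\Delta}\rho^-(p),\qquad\lambda_{\max}=\max_g\rho^+(e_g),\qquad I_g=\inf_{p\in\mathcal P_g}\rho^+(p).$$
The *polarization exponent* of group $g$ at rate $\lambda\in(0,1)$ is
$$\Gamma_g(\lambda)=\max\Big\{0,\ \sup_{p\in\mathcal P_g}\frac1{p_g}\log\frac{\lambda}{\rho^+(p)}\Big\}. \tag{2}$$

Thus $\Gamma_g(\lambda)=0$ exactly when $\lambda\le I_g$. Also $\Gamma_g(\lambda)\le B$, because $\rho^+(p)\ge e^{-Bp_g}$ on $\mathcal P_g$. The index is at most $\rho^+(e_g)$, the best rate at which group $g$ could be retained on its own.

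A *test* of length $m$ is a pair $(\sigma,E)$, where $\sigma$ is a deterministic $m$-round policy and $E$ is a set of words of length $m$. A fresh user of group $j$ passes it with probability
$$W_j=\sum_{\omega\in E}\sigma(\omega)L_j(\omega).$$

**Lemma 3.2.** *Let Assumption 1 hold. As $m\to\infty$:*

*(i) There is a deterministic policy $\sigma$ with $\max_jS_j^\sigma(m)\le e^{o(m)}\lambda_{\min}^m$.*

*(ii) Fix $g$ and $\mu,\nu>0$ with $\mu^{p_g}\nu^{1-p_g}\le\rho^+(p)$ for all $p\in\mathcal P_g$. There is a test of length $m$ with*
$$W_g\ge e^{-o(m)}\mu^m,\qquad W_j\le e^{o(m)}(\nu/\mu)^mW_g\quad(j\neq g).$$

Part (i) lowers the retention of all groups at once. Part (ii) finds behavior that is frequent enough in group $g$ and not too frequent in the others.

We combine them in an *enrolment scheme*, specified by a test $(\sigma,E)$, a probability $\alpha$, and a release policy $\sigma_0$. Time is divided into blocks of $m$ rounds, and the user starts enrolled. In each block, an enrolled user is served by $\sigma$. A user who passes stays enrolled with probability $\alpha$. All others are released and are served by $\sigma_0$ in every later block.

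### 3.2 Learning from One Unlabeled Cohort

The platform does not know which test protects which group, so it uses all of them. The number of tests depends only on $m$, and spreading users over them does not change any exponent. Moreover, a test's aggregate pass rate is within a constant factor of its largest group pass rate. This suffices to set $\alpha$.

After $m$ rounds of independent, uniformly random recommendations, estimate $\bar L=\sum_jw_jL_j$ by
$$\hat L(\omega)=\frac{|\mathcal A|^{|\omega|}}{U}\,\#\{\text{users whose history at time }|\omega|\text{ is }\omega\},\qquad|\omega|\le m. \tag{3}$$

---
**Algorithm 1** BlindKeep, with target rate $\lambda$.

1. Explore for $m=\lceil\sqrt{\log\log U}\rceil$ rounds and compute Eq. (3).
2. Let $\sigma_0$ be a deterministic policy minimizing $\sum_{|\omega|=m}\sigma_0(\omega)\hat L(\omega)$.
3. Assign each active user an independent, uniformly random test $(\sigma,E)$ of length $m$.
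4. Serve that user by the enrolment scheme with $\alpha=\min\{1,\lambda^m/\hat W\}$, where $\hat W=\sum_{\omega\in E}\sigma(\omega)\hat L(\omega)$. Set $\alpha=1$ if $\hat W=0$.
---

**Theoretical Analysis.** Fix $\zeta\in(0,1)$. For $\mu\in(0,1)$, let $T_U(\mu)$ be the last time $t$ with $U\mu^t\ge U^\zeta$. For small $\zeta$, this covers nearly the whole lifetime of a cohort retained at rate $\mu$. We set $N_g/N=0$ when $N=0$.

**Theorem 3.3.** *Let Assumption 1 hold and let $\lambda\in(0,1)$.*

*(a) For every blind algorithm and every group $g$,*
$$\mathbb E\left[\frac{N_g(t)}{N(t)}\,\mathbb 1\{N(t)\ge U\lambda^t\}\right]\le e^{-\Gamma_g(\lambda)t+o(t)},$$
*where $o(t)$ does not depend on $U$ or the algorithm.*

*(b) Every blind algorithm has $\mathbb EN(t)\le\kappa U\lambda_{\max}^t$. If $\lambda<\lambda_{\min}$, then*
$$\Pr\big(N(t)\le U\lambda^t\big)\le\exp(-U\lambda^t)\qquad(t\ge t_0),$$
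*where $t_0$ does not depend on $U$ or the algorithm.*

*(c) If $\lambda_{\min}\le\lambda\le\lambda_{\max}$, then with probability tending to one as $U\to\infty$, BlindKeep satisfies*
$$N(t)=U^{1\pm o(1)}\lambda^t\qquad\text{for all }t\le T_U(\lambda),$$
$$N_g(t)\ge U^{1-o(1)}\lambda^te^{-\Gamma_g(\lambda)t}\qquad\text{for all }g\text{ and all }t\le T_U(\lambda e^{-\Gamma_g(\lambda)}).$$

Part (a) allows an algorithm that knows the environment and is tuned to a single group. Part (c) matches it for all groups together. Hence, once the overall rate is fixed, there is no trade-off between the groups' exponents.

Say that an algorithm *keeps* a set $G$ of groups at rate $\lambda$ if, with probability tending to one, at time $t=T_U(\lambda)$ we have $N(t)=U^{1\pm o(1)}\lambda^t$ and $N_g(t)/N(t)\ge U^{-o(1)}$ for all $g\in G$.

**Corollary 3.4.** *Under Assumption 1, a nonempty set $G$ can be kept at rate $\lambda\in(0,1)$ by a blind algorithm if and only if*
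$$\lambda_{\min}\le\lambda\le\min_{g\in G}I_g .$$
*If $I_g<\lambda_{\min}$ for some $g$, then every blind policy has linear retention-fairness violation:*
$$\sum_{t<T}\max_j|R_g(t)-R_j(t)|=\Omega(T),\qquad R_j(t)=S_j^\pi(t+1)/S_j^\pi(t).$$

As the platform raises its retention target, it therefore loses groups in the order of their indices.

## 4 EQUAL RETENTION BY LINEAR PROGRAMMING

Theorem 3.3 permits subexponential drift in the shares. Two further conditions let us remove this drift after exploration.

**Assumption 2** (Exponential forgetting). There are $C$ and $\beta\in(0,1)$ such that $|\log P_g(y\mid h,a)-\log P_g(y\mid h',a)|\le C\beta^\ell$ whenever $h$ and $h'$ end in the same $\ell$ rounds.

**Assumption 3** (Recognizable groups). There is $c_0>0$ such that, for every $g$ and all large $k$, some word $v$ of length $k$ has $L_g(v)\ge e^{c_0k}\max_{j\ne g}L_j(v)$.

**Lemma 4.1.** *Let Assumptions 1 and 3 hold, and let $\lambda_{\min}<\lambda<\min_gI_g$. There is $n_0$ such that, for every $n\ge n_0$ and every history $h$, some blind policy has $S_g^\pi(n\mid h)=\lambda^n$ for all $g$.*

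To learn such a policy, we let old behavior stand in for the missing label. The policy may look only at recent history, and it must give the same retention whatever the older history was.

---
**Algorithm 2** BlindFreeze, with target rate $\lambda$ and integers $n,b$.

1. Set $\ell=\lceil b\log\log U\rceil$. Explore for $m=b\ell+\ell+n$ rounds and compute Eq. (3).
2. For each word $c$ of length $\ell$, let $\pi_c$ be an $n$-round blind policy minimizing
$$\max_{|v|=b\ell}\ \Big|\sum_{|\omega|=n}\pi(\omega)\frac{\hat L(vc\omega)}{\hat L(vc)}-\lambda^n\Big|. \tag{4}$$
If a denominator vanishes, choose $\pi_c$ arbitrarily.
3. In every later block of $n$ rounds, apply $\pi_c$ to each user whose last $\ell$ rounds before the block were $c$.
---

For fixed $n$ and $b$, there are $\operatorname{polylog}U$ problems (4). Each is a linear program with constantly many variables and $\operatorname{polylog}U$ constraints.

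**Theorem 4.2.** *Let Assumptions 1–3 hold, let $\lambda_{\min}<\lambda<\min_gI_g$, and let $n,b$ be sufficiently large constants. With probability tending to one, BlindFreeze has $N_g(m)\ge U/\operatorname{polylog}U$ and*
$$N_g(m+kn)=\big(1+O(\log^{-2}U)\big)\,\lambda^{kn}N_g(m)$$
*for all $g$ and all $k\ge0$ with $m+kn\le T_U(\lambda)$. In particular, the gaps between the groups' realized $n$-round retention rates sum to $O(1/\log U)$ over these blocks.*

By Corollary 3.4, no rate outside $[\lambda_{\min},\min_gI_g]$ admits this guarantee.

## 5 A WORKED EXAMPLE

Consider two groups, two responses, and two items called *good* and *poor*. Responses do not depend on history. For $0<\delta\le0.1$, let
$$P_1(\cdot\mid\text{good})=\Big(0.81(1+\delta),\ \frac{0.09}{1+\delta}\Big),\qquad P_2(\cdot\mid\text{good})=(0.81,\ 0.09).$$
The poor item multiplies all four probabilities by $\theta\in(0,1)$. Assumptions 1–3 hold.

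Put $f(x)=0.81x+0.09/x$. Then $\rho^+(p)=f((1+\delta)^{p_1})$ and $\rho^-(p)=\theta\rho^+(p)$. Since $f$ is convex with minimum at $1/3$,
$$I_1=f(1+\delta)\in(0.9,\,0.973),\qquad I_2=0.54,\qquad\lambda_{\min}=\theta I_1 .$$

- *Blindness can be expensive.* Let $\theta=1/2$. A platform with labels equalizes retention at 0.90 by occasionally showing group 1 the poor item. The highest rate at which a blind platform keeps both groups is 0.54. This threshold is independent of $\delta$, although polarization above it is slower when $\delta$ is small.
- *Blindness can make depolarization impossible.* Let $\theta=2/3$. Equal retention at 0.90 is still possible with labels. But $\lambda_{\min}>0.6>I_2$, so no blind algorithm keeps group 2 at any rate.

## 6 RELATED WORK

**Retention and fairness.** Hashimoto et al. [2] control worst-group risk without demographics. Zhang et al. [3] and Dean et al. [4] study how participation evolves under retraining. Stepwise constraints in reinforcement learning appear in [5] and in ReFair [1], from which we take the non-episodic setting with absorbing departure. Freund and Hssaine [6] study fair incentives for retaining heterogeneous agents. Costs of group-blindness are known for classification [7] and for recommendation welfare [8]. Latent user types with departure are studied in [9, 10], with total engagement as the objective. To our knowledge, none of these works determines the attainable decay rates of group shares.

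**Large-sample statistics and control.** The sums $\sum_\omega L(\omega)^p$ and the parameter sets $\Delta$ and $\mathcal P_g$ come from the theory of multivariate Rényi divergences. Mu et al. [11] and Farooq et al. [12] use them to compare repeated statistical experiments, and Vrana [13] treats testing of Markov sources. Hayashi [14] determines exponents for adaptive discrimination of two memoryless channels. Our platform cannot simply discard a sample, since it must steer each user's survival, and it learns from the population it is depleting.

Our proofs borrow three further ideas. Lemma 8.2 is a multiplicative form of Blackwell approachability [17] with the exponential potential [18]. Being optimal against every unknown alternative at once is in the spirit of Hoeffding's universal test [15]. Assumption 3 plays the role of anchor words in topic models [19].

## 7 CONCLUSION

Under bounded influence of the past, Eq. (2) is the exact rate at which a blind platform must lose each group. One algorithm attains all these rates from a single unlabeled cohort.

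These results describe what is possible and are not a recommendation for deployment. BlindKeep deliberately lowers some users' retention, and its error terms vanish slowly. BlindFreeze equalizes retention over windows, and it does not undo the distortion caused by exploration. Sharp finite-population bounds, additional reward objectives, and dynamics with permanent effects remain open.

## 8 APPENDIX: THEORETICAL PROOFS

### 8.1 Auxiliary Lemmas

**Lemma 8.1** (Hölder inequalities). *For positive vectors $x^1,\dots,x^k$, we have $(\sum_ix^i)^p\ge\sum_i(x^i)^p$ if $p\in\Delta$. The reverse inequality holds if $p\in\mathcal P_g$.*

PROOF. The first claim is Hölder's inequality. For the second, write
$$x_g=(x^p)^{1/p_g}\prod_{j\ne g}x_j^{-p_j/p_g}.$$
The exponents are nonnegative and sum to one. Sum over $x=x^i$, apply Hölder's inequality, and rearrange. □

Apply this to the nonzero vectors $\pi(\omega)L(\omega)$. Writing $S_j=S_j^\pi(n)$ and $S_*=\max_jS_j$, we obtain
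$$S_*\ge S^p\ge Z_n^-(p)\quad(p\in\Delta),\qquad S_*\,(S_g/S_*)^{p_g}\le S^p\le Z_n^+(p)\quad(p\in\mathcal P_g). \tag{5}$$
By Eq. (1), every blind policy therefore satisfies
$$\max_jS_j^\pi(n)\ge\kappa^{-1}\lambda_{\min}^n. \tag{6}$$

**Lemma 8.2** (Steering). *Let $p^1,\dots,p^J$ each have coordinate sum one, and let $\mathcal C$ be their convex hull. Fix $\xi\in(0,\infty)^K$ and put $\Lambda_j(\omega)=L_j(\omega)/\xi_j^{|\omega|}$.*

*(i) If $\rho^-(p)\le\xi^p$ on $\mathcal C$, there are deterministic $n$-round policies $\sigma$ with*
$$\sum_{|\omega|=n}\sigma(\omega)\max_i\Lambda(\omega)^{p^i}\le e^{o(n)}.$$

*(ii) If $\rho^+(p)\ge\xi^p$ on $\mathcal C$, there are deterministic $n$-round policies $\sigma$ with*
$$\sum_{|\omega|=n}\sigma(\omega)\min_i\Lambda(\omega)^{p^i}\ge e^{-o(n)}.$$

PROOF. Let $X_i(h)=\log\Lambda(h)^{p^i}$. One round changes each $X_i$ by at most a constant $M>0$. Fix $\varepsilon>0$ and choose $r$ with $\kappa^{2\|p\|_1}\le e^{\varepsilon r}$ on $\mathcal C$. Set $\eta=2\varepsilon/(rM^2)$ in case (i), and take its negative in case (ii). Define
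$$\Phi(h)=\Big(\frac1J\sum_ie^{\eta X_i(h)}\Big)^{1/\eta}.$$
Then $\Phi(\emptyset)=1$. Also, $\Phi$ is within a factor $J^{1/|\eta|}$ of $\max_ie^{X_i}$ in case (i), and of $\min_ie^{X_i}$ in case (ii).

We construct the policy in blocks of $r$ rounds. At the start of a block, with history $h$, let $\gamma$ be the probability vector with $\gamma_i\propto e^{\eta X_i(h)}$, and set $p=\sum_i\gamma_ip^i\in\mathcal C$. Play a deterministic policy $\sigma_h$ attaining $Z_r^-(p)$ in case (i), or $Z_r^+(p)$ in case (ii).

For a block word $\omega$, put $x_i=X_i(h\omega)-X_i(h)\in[-rM,rM]$. Jensen's inequality and Hoeffding's lemma give
$$\Big|\frac1\eta\log\sum_i\gamma_ie^{\eta x_i}-\sum_i\gamma_ix_i\Big|\le\frac{|\eta|r^2M^2}{2}=\varepsilon r.$$
The first term is $\log(\Phi(h\omega)/\Phi(h))$. The second is $\log\big(L(\omega\mid h)^p/(\xi^p)^r\big)$.

By Assumption 1 and Eq. (1), $\sum_\omega\sigma_h(\omega)L(\omega\mid h)^p$ is within a factor $e^{\varepsilon r}$ of $\rho^-(p)^r$ in case (i), and of $\rho^+(p)^r$ in case (ii). Hence $\sum_\omega\sigma_h(\omega)\Phi(h\omega)$ is at most $e^{2\varepsilon r}\Phi(h)$ in case (i), and at least $e^{-2\varepsilon r}\Phi(h)$ in case (ii).

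Iterate over the blocks. A final incomplete block changes the sums by a factor bounded independently of $n$. The two sums in the statement are thus $O(e^{2\varepsilon n})$ and $\Omega(e^{-2\varepsilon n})$ respectively. Since $\varepsilon$ is arbitrary, the best policies for each $n$ satisfy the claim. □

**Lemma 8.3** (Enrolment). *Run an enrolment scheme with block length $m$ for $t$ rounds on a user of a given group, and let $k=\lfloor t/m\rfloor$. Call a block successful if the user ends it active and enrolled.*

*(i) If an enrolled user succeeds with probability at least $z$ from every history, the survival probability is at least $e^{-Bm}z^k$.*

*(ii) Suppose that, from every history, an enrolled user succeeds with probability at most $z$, and a released user survives a block with probability at most $z$. Then the survival probability is at most $z^k(1+k/z)$.*

PROOF. For (i), require $k$ successes, and use $P_g\ge e^{-B}$ in the remaining rounds. For (ii), a survivor either succeeds $k$ times or is released at the end of some block $i\le k$. These events have probabilities at most $z^k$ and $z^{i-1}z^{k-i}$. □

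### 8.2 Proofs for Section 3

**Proof of Lemma 3.2:**

Part (i) is Lemma 8.2(i) with the vectors $e_1,\dots,e_K$ and $\xi_j=\lambda_{\min}$ for all $j$.

For (ii), take $\xi_g=\mu$ and $\xi_j=\nu$ for $j\ne g$. Fix $\varepsilon>0$ and set $R=1+|\log\mu|/\varepsilon$. The vectors $p^j=e_g+R(e_g-e_j)$, for $j=1,\dots,K$, lie in the convex set $\mathcal P_g$. For large $m$, Lemma 8.2(ii) gives a deterministic $\sigma$ with
$$\sum_{|\omega|=m}\sigma(\omega)\Lambda_g(\omega)\Big(\frac{\Lambda_g(\omega)}{\max_j\Lambda_j(\omega)}\Big)^R\ge e^{-\varepsilon m/2}.$$
Let $E=\{\omega:\Lambda_g(\omega)\ge e^{-\varepsilon m}\max_j\Lambda_j(\omega)\}$. Since $S_g^\sigma(m)\le1$, the words outside $E$ contribute at most $e^{-R\varepsilon m}\mu^{-m}\le e^{-\varepsilon m}$. Therefore, for large $m$,
$$W_g/\mu^m\ge e^{-\varepsilon m/2}-e^{-\varepsilon m}\ge e^{-\varepsilon m}.$$
On $E$ we have $L_j\le e^{\varepsilon m}(\nu/\mu)^mL_g$ for $j\ne g$, and summing bounds $W_j$. Finally, let $\varepsilon$ tend to zero sufficiently slowly with $m$. □

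**Proof of Theorem 3.3:**

Two observations hold for every blind algorithm.

First, from the viewpoint of user $u$, the algorithm and the other users together form a blind policy $\pi_u$. This is because the other labels are independent of $u$'s label.

Second, the probabilities of the algorithm's choices do not involve labels. Given all observed data, the labels are therefore independent, and an active user with history $h$ has posterior $q_j(h)=w_jL_j(h)/\bar L(h)$.

***Part (a).*** Fix $p\in\mathcal P_g$. Summing over users active at time $t$, put
$$Q=\sum_uq(h_u),\qquad F=\sum_uq(h_u)^p.$$
Since $\bar L(h)q(h)^p=w^pL(h)^p$, the first observation gives
$$\mathbb EF=w^p\sum_{u=1}^U\sum_{|h|=t}\pi_u(h)L(h)^p\le Uw^pZ_t^+(p).$$
Write $N=N(t)$. If $N>0$, Lemma 8.1 and $Q_j\le N$ give
$$F\ge Q^p\ge N(Q_g/N)^{p_g}.$$
By the second observation, $Q_g$ is the conditional mean of $N_g(t)$ given the data. Jensen's inequality, with $p_g\ge1$, and Eq. (1) now yield
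$$\mathbb E\Big[\frac{N_g(t)}{N}\mathbb 1\{N\ge U\lambda^t\}\Big]\le\mathbb E\Big[\Big(\frac F{U\lambda^t}\Big)^{1/p_g}\Big]\le\big(w^p\kappa^{\|p\|_1}\big)^{1/p_g}\Big(\frac{\rho^+(p)}\lambda\Big)^{t/p_g}.$$
The left side is also at most one. Choosing $p$ arbitrarily close to optimal in Eq. (2) proves (a).

***Part (b).*** The first claim follows from $S_j^{\pi_u}(t)\le Z_t^+(e_j)\le\kappa\lambda_{\max}^t$.

For the second, fix $t$. Let $V(h)$ be the smallest probability, over blind continuations and under the posterior $q(h)$, that a user with history $h$ is active at time $t$. Set $V=0$ after departure.

Whatever items are chosen, the conditional mean of each user's next value of $V$ is at least its current value. By the second observation, the next outcomes are independent given the data and the chosen items. Hence $\prod_{u=1}^U(1-V(h_u)/2)$ is a supermartingale, and
$$\mathbb E\,2^{-N(t)}\le e^{-UV(\emptyset)/2}.$$
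Let $w_{\min}=\min_jw_j$. By Eq. (6), $V(\emptyset)\ge w_{\min}\kappa^{-1}\lambda_{\min}^t\ge4\lambda^t$ for large $t$. Markov's inequality gives
$$\Pr(N(t)\le U\lambda^t)\le2^{U\lambda^t}e^{-2U\lambda^t}\le e^{-U\lambda^t}.$$

***Part (c): exploration.*** Suppose $m=O(\log\log U)$. There are $U^{o(1)}$ words of length at most $m$, and each occurs with probability at least $(e^{-B}/|\mathcal A|)^m=U^{-o(1)}$. Chernoff and union bounds show that, with probability $1-o(1)$,
$$\big|\hat L(\omega)/\bar L(\omega)-1\big|\le U^{-1/3}\ \text{ for all }|\omega|\le m,\qquad N_g(m)\ge\tfrac12w_ge^{-Bm}U\ \text{ for all }g. \tag{7}$$
This already proves the claims for $t\le m$. Condition on the labels and on exploration data satisfying Eq. (7). From then on, users evolve independently.

With $D=2\kappa/w_{\min}$, for all $j$, $h$ and $|\omega|=m$ we have
$$L_j(\omega\mid h)\le D\hat L(\omega),\qquad\hat L(\omega)\le2\bar L(\omega). \tag{8}$$
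All times considered below are $O(\log U)$. Since $m\to\infty$, a factor $e^{o(m)}$ per block accumulates to $U^{o(1)}$.

***Part (c): upper bound.*** Compare $\sigma_0$ with the policy of Lemma 3.2(i). By Eq. (8) and the choice of $\sigma_0$, a released user survives a block with probability at most $2De^{o(m)}\lambda_{\min}^m$. Under any test, an enrolled user succeeds with probability at most $D\hat W\alpha\le D\lambda^m$.

Apply Lemma 8.3(ii) with $z=e^{o(m)}\lambda^m$. Each user is active at time $t$ with probability at most $U^{o(1)}\lambda^t$. Markov's inequality with a slack factor $\log^2U$, followed by a union bound over $t$, gives $N(t)\le U^{1+o(1)}\lambda^t$.

***Part (c): lower bound for each group.*** Fix $g$ and set $\mu=\lambda e^{-\Gamma_g(\lambda)}$ and $\nu=\lambda$. By Eq. (2),
$$\mu^{p_g}\nu^{1-p_g}=\lambda e^{-p_g\Gamma_g(\lambda)}\le\rho^+(p)\qquad(p\in\mathcal P_g).$$
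Take the test from Lemma 3.2(ii). Since $\mu\le\lambda$, Eq. (8) gives $\hat W\le e^{o(m)}(\lambda/\mu)^mW_g$. An enrolled user of group $g$ with this test therefore succeeds with probability at least
$$\kappa^{-1}W_g\min\{1,\lambda^m/\hat W\}\ge e^{-o(m)}\mu^m.$$
The number of tests is $\exp(e^{O(m)})=U^{o(1)}$. By Lemma 8.3(i), each user of group $g$ who is active at time $m$ remains active at time $t$ with probability at least $U^{-o(1)}\mu^t$.

Thus the conditional mean of $N_g(t)$ is at least $U^{1-o(1)}\mu^t$, which is at least $U^{\zeta-o(1)}$ for $t\le T_U(\mu)$. Chernoff and union bounds prove the claim about $N_g(t)$.

***Part (c): lower bound for the population.*** Choose $g$ with $\rho^+(e_g)=\lambda_{\max}$, and a policy attaining $Z_n^+(e_g)$. By Eq. (1), both $S_g$ and $S_*$ are within a factor $\kappa$ of $\lambda_{\max}^n$. Letting $n\to\infty$ in Eq. (5) gives $\rho^+(p)\ge\lambda_{\max}$ on $\mathcal P_g$. Hence $\Gamma_g(\lambda)=0$, and $N(t)\ge N_g(t)$ completes the proof. □

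**Proof of Corollary 3.4:**

Sufficiency follows from Theorem 3.3(c), since $I_g\le\lambda_{\max}$.

For necessity, note that $T_U(\lambda)=\Theta(\log U)$. If $I_g<\lambda$, apply part (a) with a rate in $(I_g,\lambda)$. It bounds the expectation by $U^{-\Omega(1)}$, whereas keeping $g$ would make it at least $U^{-o(1)}$. If $\lambda<\lambda_{\min}$, apply part (b) with a rate in $(\lambda,\lambda_{\min})$. It shows that $N(t)\le U^{1+o(1)}\lambda^t$ has vanishing probability.

Finally, suppose $I_g<\lambda_{\min}$ and choose $p\in\mathcal P_g$ with $\rho^+(p)<\lambda_{\min}$. Eqs. (1), (5) and (6) give $S_g^\pi(T)/\max_jS_j^\pi(T)\le e^{-\Omega(T)}$. Since every $R_j(t)\ge e^{-B}$,
$$\log\frac{S_j^\pi(T)}{S_g^\pi(T)}\le e^B\sum_{t<T}|R_j(t)-R_g(t)|.$$
Taking the maximizing $j$ proves the linear bound. □

### 8.3 Proofs for Section 4

**Proof of Lemma 4.1:**

Recommend the items of the word $v$ in Assumption 3. For $p\in\mathcal P_g$ this gives
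$$Z_k^+(p)\ge L(v)^p\ge e^{k(c_0(p_g-1)-B)},$$
so $\log\rho^+(p)\ge c_0(p_g-1)-B$. Use this bound for large $p_g$, and use $\rho^+(p)\ge I_g>\lambda$ for bounded $p_g$. We obtain $\delta>0$ such that
$$\lambda e^{-\delta}\ge\lambda_{\min},\qquad\rho^+(p)\ge\lambda e^{2\delta p_g}\quad\text{for all }g\text{ and }p\in\mathcal P_g.$$
Lemma 3.2(ii) therefore applies to every $g$, with $\mu=\lambda e^\delta$ and $\nu=\lambda e^{-\delta}$.

Let $\pi^g$ be the enrolment scheme with this test, with $\alpha=\min\{1,\mu^m/W_g\}$, and with the release policy of Lemma 3.2(i). Let $\pi^0$ release the user immediately. Fix $m$ large enough to absorb $\kappa$ and the factors $e^{o(m)}$. Then, under $\pi^g$ and from every history:

- an enrolled user of group $g$ succeeds with probability at least $\lambda^me^{\delta m/2}$;
- an enrolled user of another group succeeds with probability at most $\lambda^me^{-\delta m/2}$;
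- any released user survives a block with probability at most $\lambda^me^{-\delta m/2}$.

By Lemma 8.3, for all large $n$ and uniformly in $h$,
$$S_g^{\pi^g}(n\mid h)\ge2K\lambda^n,\qquad S_j^{\pi^g}(n\mid h)\le\tfrac12\lambda^n\ \ (j\ne g),\qquad S_j^{\pi^0}(n\mid h)\le\tfrac12\lambda^n\ \ (\text{all }j).$$

The vectors $x=(S_j^\pi(n\mid h)-\lambda^n)_j$, over all blind $\pi$, form a compact convex set $\mathcal X$. For any set $G$ of groups, play each $\pi^g$ with $g\in G$ with probability $1/K$, and play $\pi^0$ otherwise. The resulting point of $\mathcal X$ is positive on $G$ and negative elsewhere.

If $0\notin\mathcal X$, separation gives a vector $d$ with $d\cdot x>0$ on $\mathcal X$. The point for $G=\{g:d_g<0\}$ contradicts this. Hence $0\in\mathcal X$. □

**Proof of Theorem 4.2:**

Since $m=O(\log\log U)$, Eq. (7) holds with probability $1-o(1)$, and it gives the bound on $N_g(m)$. Condition on the labels and on such exploration data.

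Put $\tau=\beta^\ell+e^{-\ell}+U^{-1/3}$. Take $n\ge n_0$, and take $b\ge(B+1)/c_0$ large enough that $\tau=O(\log^{-3}U)$.

By Assumption 2, for every history $h$ ending in $c$ and every $n$-round policy $\pi$,
$$S_j^\pi(n\mid h)=S_j^\pi(n\mid c)+O(\tau). \tag{9}$$
Moreover, $\bar L(vc\omega)/\bar L(vc)=\sum_jq_j(vc)L_j(\omega\mid vc)$. Eqs. (7) and (9) therefore give
$$\sum_\omega\pi(\omega)\frac{\hat L(vc\omega)}{\hat L(vc)}=\sum_jq_j(vc)S_j^\pi(n\mid c)+O(\tau), \tag{10}$$
uniformly in $v$, $c$ and $\pi$. Substituting the policy of Lemma 4.1 for the history $c$ shows that the minimum of (4) is $O(\tau)$.

Now fix $g$, and let $v$ be its word of length $b\ell$ from Assumption 3. For $j\ne g$,
$$\frac{q_j(vc)}{q_g(vc)}\le w_{\min}^{-1}e^{-c_0b\ell+B\ell}=O(e^{-\ell}).$$
Applying Eq. (10) to this $v$ and to the minimizer $\pi_c$ gives $S_g^{\pi_c}(n\mid c)=\lambda^n+O(\tau)$.

By Eq. (9), every user, from every history, survives each block with probability $\lambda^n(1+O(\tau))$. Over $k=O(\log U)$ blocks, the survival probability is $\lambda^{kn}(1+O(\log^{-2}U))$.

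Users evolve independently after exploration, and the conditional mean of $N_g(m+kn)$ is at least $U^{\zeta-o(1)}$. Chernoff and union bounds give relative error at most $U^{-\zeta/3}$ for all these counts, with probability $1-o(1)$. This proves the formula for $N_g(m+kn)$.

Dividing consecutive counts shows that each realized block retention rate is $\lambda^n+O(\log^{-2}U)$. Summing the gaps over $O(\log U)$ blocks finishes the proof. □
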